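# Worst-case limits on improving the angle bound for Kemeny aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiao, Korba and Sibony (2016) bound the Kendall distance from any ranking of $n$ alternatives to the Kemeny consensuses of any dataset by $\lfloor\binom n2\sin^2\theta\rfloor$, provided that an easily computed angle $\theta$ is acute. We determine how much a polynomial-time method that reads the whole dataset can improve on this bound in the worst case. Unless P = NP, no such method can guarantee to lower it by even one unit, even when the bound is of order $n^2$ and the true distance is at most $n^\varepsilon$. Under the Exponential Time Hypothesis, and for angles bounded away from $0$ and $\pi/2$, we also find the order of the best guaranteed additive improvement. It is $\Theta(\log^2 n)$ when the true distance is $O(\log^2 n)$, and it is no larger when the ranking is the unique consensus of four voters. When the true distance may be larger, but is still $o(n^2)$, it is $\Theta(\log n)$ for a fixed even number $N\ge4$ of voters and zero for an unrestricted number.

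## 1. Introduction

A Kemeny consensus of a list of rankings minimizes the total number of pairwise disagreements with them (Kemeny, 1959). Finding one is NP-hard (Bartholdi et al., 1989), already for four rankings (Dwork et al., 2001; Biedl et al., 2009) and even for three (Madarasi, 2026; Peters, 2026). In practice one runs a fast procedure, and would then like to know how far its output is from a consensus.

Jiao et al. (2016) gave an answer that applies to every ranking and every dataset. They embed both in a Euclidean space and bound the distance in terms of the angle between the two vectors. This *angle bound* compresses the dataset into one number, and their experiments show that it is often loose. They suggest that a closer study of the embedding could refine it. One might expect more still from linear programming, approximation schemes or local search.

This paper asks: *By how much can any efficient method beat the angle bound?* We show that, in the worst case and under standard complexity assumptions, there is almost no room. We construct datasets whose consensus switches between two distant locations according to the answer to an NP-hard question. The distance between the locations matches the angle bound up to an error that depends only on the size of the question, and one version has no error at all. We then give algorithms that recover the polylogarithmic improvements left open by this construction.

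Section 2 states the problem and reviews earlier work. Section 3 describes the geometry of near-equality in the angle bound. Section 4 presents the results. The lower bounds are proved in Section 5 and the matching upper bounds in Section 6.

## 2. Bounding the distance to a Kemeny consensus

A ranking $\sigma$ of $n$ alternatives gives each alternative $x$ a position $\sigma(x)$. We also write rankings as lists, best first. Let $d$ be the Kendall distance, that is, the number of pairs that two rankings order differently, and put $m=\binom n2$. Logarithms are in base 2.

For a dataset $\mathcal D_N$ of $N$ rankings (the voters), the cost $C_N(\sigma)$ is the sum of the distances from $\sigma$ to the voters. Its minimizers form the set $\mathcal K_N$ of consensuses. We write
$$\delta(\sigma)=\min_{\sigma^*\in\mathcal K_N}d(\sigma,\sigma^*),\qquad \Delta(\sigma)=\max_{\sigma^*\in\mathcal K_N}d(\sigma,\sigma^*).$$

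**Definition 1.** A *bounding method* is a deterministic algorithm that, on every input $(\sigma,\mathcal D_N)$, returns an integer $B\ge\delta(\sigma)$. It is *strong* if always $B\ge\Delta(\sigma)$.

Our lower bounds hold for all bounding methods, and our algorithms are strong. The angle bound, denoted $k_{\min}$, is a strong bounding method. The closest other work falls into three groups.

- **Recognizing a consensus.** Deciding whether $\delta(\sigma)=0$ is coNP-complete (Fitzsimmons & Hemaspaandra, 2021). Madarasi (2026) proves this for three voters, and likewise for $\Delta(\sigma)=0$. These results separate distance zero from positive distance. We need a gap that reaches all the way to $k_{\min}$.
- **Approximating a solution rather than its value.** For several NP-hard problems it is hard to get close to a solution in Hamming distance (Kumar & Sivakumar, 1999; Sheldon & Young, 2013). We borrow from this literature the idea of amplifying a small hard instance by padding. George & Dimitrakakis (2023) observe that a small change in the data can move a Kemeny consensus by the maximal distance.
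- **Local search.** The best ranking near a given one can be found in time subexponential in the radius (Fomin et al., 2010). Our algorithms use the counting argument of Fomin & Pilipczuk (2013) for such searches.

**The Problem.** *Suppose that $\Delta(\sigma)\le s$, where $s$ is much smaller than $k_{\min}$. What gain $k_{\min}-B$ can a polynomial-time bounding method guarantee on all such inputs?*

The method must remain valid on all other inputs, so it cannot simply return $s$.

## 3. Geometric analysis of the angle bound

The Kemeny embedding is $\phi(\sigma)=(\operatorname{sign}(\sigma(y)-\sigma(x)))_{x<y}\in\{\pm1\}^m$. Let $\phi(\mathcal D_N)$ be the mean of the embeddings of the voters. Then (Barthélemy & Monjardet, 1981; Jiao et al., 2016)
$$\|\phi(\sigma)-\phi(\tau)\|^2=4d(\sigma,\tau),\qquad C_N(\tau)=\tfrac N2\big(m-\langle\phi(\tau),\phi(\mathcal D_N)\rangle\big).\tag{1}$$

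Let $\theta_N(\sigma)$ be the angle between $\phi(\sigma)$ and $\phi(\mathcal D_N)$. Among the nonnegative multiples of $\phi(\mathcal D_N)$, let $p=\lambda\phi(\mathcal D_N)$ be the closest to $\phi(\sigma)$, and put
$$\kappa=\|\phi(\sigma)-p\|^2 .$$
Thus $\kappa=m\sin^2\theta_N(\sigma)$ if the angle is acute, and $\kappa=m$ otherwise (including when $\phi(\mathcal D_N)=0$). The angle bound is $k_{\min}=\lfloor\kappa\rfloor$, and Jiao et al. prove that $\Delta(\sigma)\le k_{\min}$. We need their inequality with a remainder term.

**Lemma 1.** *If $C_N(\tau)\le C_N(\sigma)$, then*
$$d(\sigma,\tau)+\Big\|\frac{\phi(\sigma)+\phi(\tau)}2-p\Big\|^2\le\kappa .$$

*Proof.* By (1), $\langle\phi(\tau),p\rangle\ge\langle\phi(\sigma),p\rangle$. The two embeddings have the same norm, so $\|\phi(\tau)-p\|^2\le\kappa$. By the parallelogram law, the left side of the claim is the average of $\|\phi(\sigma)-p\|^2$ and $\|\phi(\tau)-p\|^2$. ∎

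So the angle bound can be nearly attained only near $2p-\phi(\sigma)$. For acute angles, this point is the mirror image of $\phi(\sigma)$ in the axis of the dataset.

**Example 1.** For the two-voter dataset $(\sigma,\tau)$, both voters are consensuses and $p=(\phi(\sigma)+\phi(\tau))/2$. Hence $\Delta(\sigma)=\kappa=d(\sigma,\tau)$, and the thresholds on the angle given by Jiao et al. cannot be relaxed. The example says nothing about methods that use more than the angle, because here the true distance $\Delta(\sigma)$ is as large as the bound.

## 4. Main results

The Exponential Time Hypothesis (ETH) states that, for some $\gamma_0>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{\gamma_0v})$.

**Theorem 1 (Lower bounds).** *Fix a nonempty open interval $I\subset(0,\pi/2)$, an even integer $N_0\ge4$, and a bounding method that runs in time $O((nN)^a)$ with $a\ge1$. Suppose that either*

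- *P ≠ NP and $g(n)=n^\varepsilon$ for a fixed $\varepsilon>0$, or*
- *ETH holds and $g(n)=c\,a\log n$, where $c$ is a suitable constant depending only on $\gamma_0$.*

*Then each of the following occurs, for infinitely many $n$, on an input with $\theta_N(\sigma)\in I$:*

*(a) $N\le g(n)$, $\ \Delta(\sigma)\le g(n)^2$, and $B\ge k_{\min}$;*

*(b) $N=N_0$, $\ \Delta(\sigma)\le g(n)^2$, and $B\ge k_{\min}-g(n)$;*

*(c) $N=N_0$, $\ \sigma$ is the unique consensus, and $B\ge k_{\min}-g(n)^2$.*

Part (a) says that the angle bound is optimal to the last unit. Part (c) shows that even a perfect aggregation procedure is of little help. With $I$ close to $\pi/2$, the method is handed the unique consensus of four voters and cannot exclude that 99% of its pairs are wrong.

**Theorem 2 (Upper bounds).** *There are strong bounding methods, taking integer parameters $s\ge0$ and $t\ge1$ and never exceeding $k_{\min}$, with the following properties.*

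*(a) The first runs in time $2^{O(\sqrt{s+t})}(nN)^{O(1)}$. It returns $k_{\min}-t$ whenever $\delta(\sigma)\le s$ and $\Delta(\sigma)\le k_{\min}-t$.*

*(b) The second runs in time $2^{O(N^2t)}(nN)^{O(1)}$. It returns $k_{\min}-t$ whenever $\Delta(\sigma)\le k_{\min}-t$ and $k_{\min}\le m-4t$.*

If the closure of $I$ lies in $(0,\pi/2)$, then $k_{\min}$ and $m-k_{\min}$ are both of order $n^2$ for angles in $I$. The two theorems then combine into Table 1.

*Table 1. The best gain that a polynomial-time method can guarantee on inputs with $\theta_N(\sigma)\in I$ and $\Delta(\sigma)\le s$, under ETH. An entry $\Theta(f)$ means that every constant multiple of $f$ is achievable for large $n$, and that no $\omega(f)$ is.*

| Number of voters | $s=O(\log^2n)$, including $s=0$ | $s=\omega(\log^2n)$ and $s=o(n^2)$ |
|---|---|---|
| fixed, even, at least 4 | $\Theta(\log^2n)$ | $\Theta(\log n)$ |
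| unrestricted | $\Theta(\log^2n)$ | $0$ |

**Remark 1.** The restriction on $N_0$ in Theorem 1(c) is necessary. For $N=2$, a unique consensus equals both voters, so its angle is zero. For odd $N$, every coordinate of $p$ has absolute value at least $\lambda/N$, so Lemma 1 gives the strong bound $\Delta(\sigma)\le\kappa/(1+\lambda^2/N^2)$. A consensus costs no more than the average voter, which by (1) means $\lambda\ge1$. So for fixed odd $N$ one gains a constant factor whenever $\sigma$ is a consensus.

## 5. The construction and proof of Theorem 1

### 5.1. Two rankings and a set of requests

Given rankings $\sigma_1$ and $\sigma_2$, write $x\prec y$ if both put $x$ above $y$. This is a partial order. A ranking *violates* the relation $x\prec y$ if it puts $y$ above $x$, and is an *extension* if it violates no relation.

Let $(u_1,h_1),\dots,(u_q,h_q)$ be ordered pairs formed from $2q$ distinct alternatives. We call them *requests*, with *tails* $u_i$ and *heads* $h_i$. A ranking *meets* a request if it puts the tail above the head. With $R$ a list of the remaining alternatives, set
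$$\sigma_3=u_1h_1\,u_2h_2\cdots u_qh_q\;R,\qquad \sigma_4=R^{\rm rev}\;u_qh_q\cdots u_2h_2\,u_1h_1 .$$
These two rankings agree exactly on the requests. This device goes back to McGarvey (1953), and splitting a digraph between two pairs of voters is the idea behind the reduction of Dwork et al. (2001).

For $M\ge1$, let $\mathcal D(M)$ consist of $M$ copies of $\sigma_1$, $M$ copies of $\sigma_2$, and one copy each of $\sigma_3$ and $\sigma_4$. It has $N=2M+2$ voters. Up to an additive constant, the cost of a ranking is
$$2M\cdot\#\{\text{violated relations}\}+2\cdot\#\{\text{unmet requests}\}.\tag{2}$$

Call the requests *guarded* if for every head $h$ there is an alternative $h^+$, not a tail, that comes immediately after $h$ in both $\sigma_1$ and $\sigma_2$.

**Lemma 2.** *If the requests are guarded, then for every $M\ge1$ the consensuses of $\mathcal D(M)$ are exactly the extensions that meet the most requests.*

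*Proof.* By (2), it suffices to show that every consensus is an extension. Suppose not, and among the consensuses that are not extensions choose $\pi$ with the fewest violations. Choose a violated relation $x\prec y$ with $x$ and $y$ as close as possible in $\pi$.

Let $w$ lie between $y$ and $x$ in $\pi$. By the choice of the pair, neither $w\prec y$ nor $x\prec w$ holds. By transitivity, neither $w\prec x$ nor $y\prec w$ holds. So each of the following moves repairs exactly one relation and violates no new one:

1. Move $x$ to just above $y$. This loses at most one request, and none unless $x$ is a head.
2. Move $y$ to just below $x$. This loses at most one request, and none unless $y$ is a tail.

By (2), both moves yield consensuses. By the choice of $\pi$, the relation $x\prec y$ is therefore its only violation. Neither move can lower the cost, so $x$ is a head and $y$ is a tail. Then $y\neq x^+$, and hence $x\prec x^+\prec y$. But $\pi$ puts $y$ above $x$, so it also violates one of these two relations, a contradiction. ∎

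### 5.2. A switch between two distant rankings

Let $G$ be a digraph without loops, with vertices $1,\dots,\nu$ and a multiset $E$ of arcs. Let $b=\nu+|E|$, and let $\alpha$ be the largest number of forward arcs in an ordering of the vertices.

Deciding whether $\alpha\ge K$, for given $0\le K\le|E|$, is the NP-complete Feedback Arc Set problem (Karp, 1972). Under ETH it has no $O(2^{\gamma b})$ algorithm for some rational $\gamma>0$. This follows from the sparsification lemma (Impagliazzo et al., 2001), since the standard reductions from 3-SAT to Vertex Cover and from Vertex Cover to Feedback Arc Set have linear size. By doubling $K$ and every arc, we may assume that
$$\alpha\ge K\quad\text{or}\quad\alpha\le K-2 .$$

Given also positive integers $n_1,\dots,n_r$ with $r\le b$, we use three kinds of lists of new alternatives.

- **Padding blocks** $A_1,\dots,A_r$ have lengths $n_1,\dots,n_r$.
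- **Vertex blocks** $V_1,\dots,V_\nu$ encode $G$. Each arc $e$ gives an *arc request* $(u_e,h_e)$. The block $V_i$ lists the heads $h_e$ of the arcs entering $i$, then an alternative $v_i$, then the tails $u_e$ of the arcs leaving $i$.
- **Links** are lists $u\,h\,h^+$, each with the request $(u,h)$. There are two families, the 1-links and the 2-links. To meet a link is to meet its request.

Put $V=V_\nu V_{\nu-1}\cdots V_1$ and define
$$\sigma_1=H_2\circ A_1\circ\cdots\circ A_r\circ V_1\circ\cdots\circ V_\nu\circ T_2,$$
$$\sigma_2=H_1\bullet V\bullet A_r\bullet\cdots\bullet A_1\bullet T_1 .$$
Each $\circ$ stands for a nonempty run of 1-links, and each $\bullet$ for a nonempty run of 2-links. The list $H_j$ consists of the pairs $h\,h^+$ of the $j$-links and the list $T_j$ of their tails, both in their order of appearance in $\sigma_j$. Thus each ranking keeps its own links intact and pulls the links of the other apart, with the heads at the top and the tails at the bottom. The requests are guarded.

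It remains to fix the lengths of the runs. In $\sigma_1$, the run just before $V_i$ has $1+\operatorname{outdeg}(i)$ links and every other run has one. The number of 1-links is then $L_1=r+1+b$. Let $f$ be the number of arcs $(i,j)$ with $i<j$, and set the number of 2-links to
$$L_2=L_1+f+1-K.\tag{3}$$
Since $L_2\ge r+2$, we can give one link to each of the $r+2$ runs of $\sigma_2$ and put the surplus in the first.

We have $L_1\le3b$ and $L_2\le4b$. So there are $q\le8b$ requests, and at most $23b$ alternatives lie outside the padding blocks.

**Lemma 3.** *For every $M\ge1$, the dataset $\mathcal D(M)$ has the following properties.*

*(i) If $\alpha\le K-2$, then $\sigma_1$ is the unique consensus.*

*(ii) If $\alpha\ge K$, then every consensus is within distance $2b^2$ of $\sigma_2$.*

*Proof.* Call the number of requests met by an extension its *value*. By Lemma 2 we must find the extensions of largest value.

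The ranking $\sigma_2$ begins with $H_1$ and ends with $T_1$. So for a 1-link $u\,h\,h^+$:

(∗) every $x$ above $u$ in $\sigma_1$ satisfies $x\prec u$, and every $y$ below $h^+$ in $\sigma_1$ satisfies $h\prec h^+\prec y$.

The same holds for 2-links, with $\sigma_2$ in place of $\sigma_1$.

*Step 1: no extension meets both a 1-link and a 2-link.* Let $(u,h)$ be the request of a 1-link and $(u',h')$ that of a 2-link. Since $h'\in H_2$ and $u'\in T_2$, (∗) gives $h'\prec u$ and $h\prec u'$. Meeting both requests would create the cycle $u,h,u',h',u$.

*Step 2: meeting all links of one family.* Consider two consecutive alternatives of $\sigma_1$. If both lie in one block, both in $H_2$ or both in $T_2$, they are related by $\prec$. Otherwise they are related by (∗), or they form the request of a 1-link. Hence $\sigma_1$ is the only extension that meets all 1-links.

The same argument applies to $\sigma_2$, except for consecutive pairs inside $V$. By (∗), an extension that meets the links on both sides of $V$ keeps all of $V$ between them. So an extension that meets all 2-links is obtained from $\sigma_2$ by permuting $V$. As $|V|\le2b$, it is within distance $2b^2$ of $\sigma_2$.

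*Step 3: extensions that meet some 2-link.* If an extension meets the request of an arc $e=(i,j)$, it puts $v_i$ above $v_j$, because $v_i\prec u_e$ and $h_e\prec v_j$. It therefore meets at most $\alpha$ arc requests. By Step 1, an extension that meets some 2-link has value at most $L_2+\alpha$, and equality requires meeting all 2-links.

This value is attained. Rearrange the vertex blocks within $\sigma_2$ according to an optimal ordering of $G$. The result is an extension, because $V$ is contiguous in $\sigma_2$ and no relation joins two different vertex blocks.

*Step 4: extensions that meet no 2-link.* The ranking $\sigma_1$ is one of these and has value $L_1+f$. We show that any other one, $\pi$, has smaller value.

Call a vertex $i$ *bad* if $\pi$ meets the request of some arc $(i,j)$ with $j<i$. Then $\pi$ puts an element of $V_i$ above an element of $V_j$. By (∗), it meets none of the $1+\operatorname{outdeg}(i)$ links in the run just before $V_i$. It meets at most $\operatorname{outdeg}(i)$ requests of arcs leaving $i$. So the value of $\pi$ is at most $L_1+f$ minus the number of bad vertices. If there is no bad vertex, then $\pi$ meets at most $f$ arc requests and, by Step 2, misses a 1-link. In both cases its value is below $L_1+f$.

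*Step 5: comparison.* By (3), $(L_2+\alpha)-(L_1+f)=\alpha-K+1$. This is negative in case (i) and positive in case (ii). Steps 2 to 4 now give both claims. ∎

### 5.3. The angle of the construction

Put $\ell=d(\sigma_1,\sigma_2)$.

**Lemma 4.** *For the dataset $\mathcal D(M)$ and $\sigma\in\{\sigma_1,\sigma_2\}$,*
$$\ell-q\le\kappa\le\ell+3q/M .$$

*Proof.* The mean embedding is a positive multiple of $z+\chi/M$, where $z=(\phi(\sigma_1)+\phi(\sigma_2))/2$ and $\chi=(\phi(\sigma_3)+\phi(\sigma_4))/2$. The vector $z$ has $\ell$ zero coordinates. The vector $\phi(\sigma)-z$ equals $\pm1$ on these and zero elsewhere. The vector $\chi$ has $q$ coordinates equal to $\pm1$ and is zero elsewhere. Hence
$$\kappa\le\|\phi(\sigma)-z-\chi/M\|^2\le\ell+2q/M+q/M^2 .$$
For the lower bound, at least $\ell-q$ coordinates of $p$ vanish, and each contributes 1 to $\kappa$. ∎

The error terms in Lemmas 3 and 4 do not depend on the sizes of the padding blocks. This is what allows us to take $n$ exponentially large in $b$.

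### 5.4. Proof of Theorem 1

Choose $\theta_0\in I$ and positive rationals $\xi_1,\dots,\xi_r$ with sum 1 such that $\sum_i\xi_i^2=\cos^2\theta_0$. This is possible for large $r$, since such sums of squares are dense in $[1/r,1]$.

Take an instance $(G,K)$ with $b$ large, and set $n_i=\xi_in_0$. Here $n_0$ is the least multiple of the denominators of the $\xi_i$ that is at least

- $b^{\,2+\lceil2/\varepsilon\rceil}$, under the first assumption;
- $2^{\lceil\gamma b/(3a)\rceil}$, under ETH, in which case we set $c=156/\gamma$.

In both cases $n=n_0+O(b)$, $b=o(n)$, and $g(n)\ge52b$ for large $b$.

The rankings $\sigma_1$ and $\sigma_2$ agree within each padding block and disagree between different padding blocks. So $\ell=\sum_{i<j}n_in_j+O(bn)$. By Lemma 4, $\kappa/m\to1-\sum_i\xi_i^2=\sin^2\theta_0$. Thus $\theta_N(\sigma_1)$ and $\theta_N(\sigma_2)$ lie in $I$ for large $b$, whatever $M$ is.

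Suppose that one of (a), (b), (c) occurs for only finitely many $n$. We show that one call to the method then decides $(G,K)$ for all large $b$.

*Case (a).* Take $\sigma=\sigma_2$ and $M=3q+1$. Then $N=6q+4\le g(n)$, and Lemma 4 gives $k_{\min}\le\ell$.

- If $\alpha\ge K$, then $\Delta(\sigma)\le2b^2\le g(n)^2$. Since (a) does not occur, $B<k_{\min}\le\ell$.
- If $\alpha\le K-2$, then $B\ge\delta(\sigma)=\ell$.

*Case (b).* Take $\sigma=\sigma_2$ and $M=N_0/2-1$. Lemma 4 gives $k_{\min}\le\ell+24b$.

- If $\alpha\ge K$, then again $\Delta(\sigma)\le g(n)^2$, so $B<k_{\min}-g(n)\le\ell$.
- If $\alpha\le K-2$, then $B\ge\delta(\sigma)=\ell$.

*Case (c).* Take $\sigma=\sigma_1$ and $M=N_0/2-1$. Again $k_{\min}\le\ell+24b$.

- If $\alpha\le K-2$, then $\sigma$ is the unique consensus, so $B<k_{\min}-g(n)^2\le\ell-2b^2$.
- If $\alpha\ge K$, then $B\ge\delta(\sigma)\ge\ell-2b^2$ by the triangle inequality.

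Building the dataset, computing $\ell$ and running the method take time $(n^2+n^a)\,b^{O(1)}$. Under the first choice of $n_0$ this is polynomial in $b$, so P = NP. Under the second it is at most $2^{2\gamma b/3}b^{O(1)}$, which contradicts ETH. ∎

## 6. Matching algorithms and proof of Theorem 2

### 6.1. Searching near the mirror image

A *prefix* of a ranking is the set of its first $i$ alternatives, for some $0\le i\le n$. Given a family $\mathcal X$ of sets, call a ranking *$\mathcal X$-admissible* if all its prefixes lie in $\mathcal X$. The next lemma is standard, and part (ii) is due to Fomin & Pilipczuk (2013).

**Lemma 5.** *(i) In time $|\mathcal X|(nN)^{O(1)}$ one can find, for each $j$, a cheapest $\mathcal X$-admissible ranking at distance $j$ from $\sigma$, if there is one.*

*(ii) Given a ranking $\pi$ and a radius $k$, one can list in time $2^{O(\sqrt k)}n^{O(1)}$ a family $\mathcal X(\pi,k)$ for which every ranking within distance $k$ of $\pi$ is admissible.*

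*Proof.* (i) Placing $x$ right after a prefix $X$ settles the pairs $\{x,y\}$ with $y\notin X\cup\{x\}$. Their contributions to the cost and to the distance from $\sigma$ depend only on $X$ and $x$. Use dynamic programming over the pairs (prefix, distance so far).

(ii) For $x\in X$, count the alternatives outside $X$ that $\pi$ puts above $x$. Take all sets $X$ whose counts sum to at most $k$. These include every prefix of a ranking within distance $k$ of $\pi$. Such a set is determined by its size and its nonzero counts, which form a partition of an integer at most $k$. There are $2^{O(\sqrt k)}$ such partitions. ∎

Call $\tau$ *extremal* if $C_N(\tau)\le C_N(\sigma)$ and $d(\sigma,\tau)>k_{\min}-t$. Since $\kappa<k_{\min}+1$, Lemma 1 shows that an extremal $\tau$ satisfies
$$\Big\|\frac{\phi(\sigma)+\phi(\tau)}2-p\Big\|^2<t.\tag{4}$$

**Lemma 6.** *One can compute in polynomial time a ranking $\pi$ that is within distance $16t$ of every extremal ranking.*

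*Proof.* The signs of the coordinates of $2p-\phi(\sigma)$ define a tournament, with zeros resolved arbitrarily. Let $\rho(x)$ be one plus the number of alternatives that beat $x$ in it. Following Coppersmith et al. (2006), let $\pi$ sort the alternatives by increasing $\rho$.

Let $\tau$ be extremal. By (4), $\|\phi(\tau)-(2p-\phi(\sigma))\|^2<4t$. Each pair on which $\tau$ disagrees with the tournament contributes at least 1, so there are fewer than $4t$ such pairs. Hence $\sum_x|\rho(x)-\tau(x)|\le8t$.

Sorting minimizes this sum over all rankings, so the same bound holds for $\pi$. Therefore $\sum_x|\pi(x)-\tau(x)|\le16t$. Finally, $d(\pi,\tau)\le\sum_x|\pi(x)-\tau(x)|$ (Diaconis & Graham, 1977). ∎

**Method 1.**

1. Compute $k_{\min}$ and the ranking $\pi$ of Lemma 6.
2. Compute the least cost $C_{\rm far}$ of an $\mathcal X(\pi,16t)$-admissible ranking at distance more than $k_{\min}-t$ from $\sigma$. If there is none, put $C_{\rm far}=\infty$.
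3. Search for a ranking of cost less than $C_{\rm far}$. Return $k_{\min}-t$ if one is found, and $k_{\min}$ otherwise.

A consensus at distance more than $k_{\min}-t$ is extremal, and so is considered in step 2. Conversely, if $C_{\rm far}$ is the optimal cost, then step 2 finds such a consensus. Thus
$$\Delta(\sigma)\le k_{\min}-t\iff\min C_N<C_{\rm far}.\tag{5}$$
Method 1 is therefore a strong bounding method, whatever search is used in step 3.

*Proof of Theorem 2(a).* In step 3, take a cheapest $\mathcal X(\sigma,s)$-admissible ranking. If $\delta(\sigma)\le s$, it is a consensus, and (5) gives the claim. The running time follows from Lemma 5. ∎

### 6.2. Few voters

*Proof of Theorem 2(b).* If $k_{\min}>m-4t$, return $k_{\min}$. Otherwise run Method 1. If $C_N(\sigma)<C_{\rm far}$, then step 3 succeeds with $\sigma$ itself. If not, step 2 has found an extremal ranking $\tau$. We use $\tau$ to compute a consensus, which suffices by (5).

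*The dataset is close to a partial order.* Let $z=(\phi(\sigma)+\phi(\tau))/2$. Let $W=N\phi(\mathcal D_N)$, whose coordinates are integers in $[-N,N]$, and write $p=\eta W$ with $\eta=\lambda/N$.

The vector $z$ has $m-d(\sigma,\tau)\ge m-k_{\min}\ge4t$ coordinates equal to $\pm1$. By (4), one of these coordinates $e$ has $|p_e|>1/2$. Hence $\eta>1/(2N)$.

Let $\beta\ge0$ be an integer nearest to $1/\eta$. Then $\beta z_e$ is an integer nearest to $z_e/\eta$ for every pair $e$. So $W_e\neq\beta z_e$ implies $|p_e-z_e|\ge\eta/2>1/(4N)$. By (4), this happens for fewer than $16N^2t$ pairs. Let $Z$ be the set of alternatives in these pairs, so that $|Z|\le32N^2t$.

Now write $x\prec y$ when $\sigma$ and $\tau$ both put $x$ above $y$. By (1), the cost of a ranking is a function of its restriction to $Z$, plus $\beta$ times the number of violated relations that do not lie inside $Z$.

*Inserting the other alternatives.* Fix the order $\zeta_1,\dots,\zeta_{|Z|}$ that some consensus induces on $Z$. It leaves slots $0,\dots,|Z|$ for the other alternatives. For $x\notin Z$, let $F_x(j)$ be the number of violated relations between $x$ and $Z$ when $x$ is in slot $j$. Then
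$$F_x(j)-F_x(j-1)=\mathbb 1\{x\prec\zeta_j\}-\mathbb 1\{\zeta_j\prec x\}.$$

Let $\operatorname{cell}(x)\in\{0,\dots,|Z|\}^2$ record how many elements of $Z$ lie above $x$ in $\sigma$ and in $\tau$. Suppose that $\operatorname{cell}(x)\le\operatorname{cell}(y)$ coordinatewise. Then $y\prec\zeta_j$ implies $x\prec\zeta_j$, and $\zeta_j\prec x$ implies $\zeta_j\prec y$. So $F_x-F_y$ is nondecreasing, and the least minimizer of $F_x$ is at most that of $F_y$.

Put each $x\notin Z$ in the slot given by the least minimizer of $F_x$, and order each slot by $\sigma$. For $x,y\notin Z$, the relation $x\prec y$ implies $\operatorname{cell}(x)\le\operatorname{cell}(y)$, so it is not violated. The resulting ranking is optimal for the fixed order on $Z$, and is therefore a consensus.

*Counting its prefixes.* Call a set *closed* if it consists of the alternatives outside $Z$ whose cells lie in some down-set of the grid $\{0,\dots,|Z|\}^2$. Down-sets correspond to lattice paths, so there are at most $4^{|Z|+1}$ closed sets. By the monotonicity above, the alternatives in slots $0,\dots,j$ form a closed set for every $j$.

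Each prefix of our consensus is thus the union of a subset of $Z$, a closed set $Y$, and a $\sigma$-initial segment of $Y'\setminus Y$ for a closed set $Y'$. There are at most $2^{|Z|}16^{|Z|+1}(n+1)$ such unions, and they can be listed without knowing the order on $Z$. Lemma 5(i) then finds a consensus in time $2^{O(N^2t)}(nN)^{O(1)}$. ∎

## 7. Conclusion and discussion

The angle bound uses a single number computed from the data. Unless P = NP, no polynomial-time method can guarantee to improve on it, even when it overestimates the true distance by a factor of nearly $n^2$. Under ETH, we have determined the order of the gains that become possible when the ranking is very close to the consensuses or the number of voters is a fixed even number at least four. All of them are polylogarithmic.

These are worst-case statements. The hard datasets contain many tied pairs, and much better bounds may hold for typical data. Remark 1 already gives a constant-factor gain at a consensus when the number of voters is fixed and odd, and we have not determined the best factor there. Also, as in the problem posed by Jiao et al., the ranking $\sigma$ is part of the input. It remains open how small a distance can be certified by a method that is free to choose its own ranking.
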